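\documentclass[10pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\D{\mathcal{D}}
\def\fv{\mathbf{f}}
\def\sv{\mathbf{s}}
\def\yv{\mathbf{y}}
\def\vv{\mathbf{v}}
\def\sh{\widehat{\mathbf{s}}}
\def\Ks{K_{\rm s}}
\def\Kb{\bar{K}_{\rm s}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Direct Proof of the Kalman Representer Theorem via Gaussian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a spatio-temporal Gaussian process (GP) with separable kernel and rational time spectrum, measured at finitely many spatial locations. The \emph{Kalman representer theorem} of Todescato, Carron, Carli, Pillonetto and Schenato says that one finite-dimensional Kalman filter gives the exact posterior at every location and every future time. The known argument builds a state process at the sensors, invokes the optimality of the Kalman filter, and reaches the other locations by conditional independence. We replace all of these steps by one short induction on the GP itself. Its only probabilistic tool is the formula for conditioning a Gaussian vector. The same induction covers non-stationary time kernels and singular spatial kernel matrices.
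\end{abstract}

\section{Introduction}

Gaussian process regression \cite{RW} reconstructs a function from noisy samples and also quantifies the error. In batch form its cost is cubic in the number of samples, which is prohibitive when a sensor network delivers data indefinitely. State-space methods \cite{HS,SSH} avoid this growth by turning regression in time into filtering.

For kernels that are separable in space and time, Todescato et al.\ \cite{T}, following their conference paper \cite{Carron}, showed that a filter of fixed finite dimension is exact on the whole spatial domain. This is their Kalman representer theorem \cite[Proposition~8]{T}.\footnote{Statements and algorithms of \cite{T} are numbered as in the arXiv version of May 2017.} Their proof first solves the problem at the sensors. It then shows that the field elsewhere is independent of its past at the sensors, given its present there. This Markov property of separable kernels goes back to O'Hagan \cite{OH}. It also underlies the inducing-point methods of \cite{TST,Ham}, and the formulas of the theorem reappear in that setting in \cite{Bartels}, obtained from the laws of total expectation and total variance.

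This note gives a simpler proof. We write the posterior covariance of the field at two space-time points $a,a'$ as the prior kernel minus a correction of finite rank,
$$
K(a,a')-u(a)\,(\Pi-\Sigma)\,u(a')^T .
$$
Here $u(a)$ is an explicit row vector, $\Sigma$ is the matrix carried by the filter and $\Pi$ is its initial value. When $a'$ is a point about to be measured, $K(a,a')=u(a)\Pi u(a')^T$, so the prior cancels and $u(a)\Sigma u(a')^T$ remains. Gaussian conditioning builds its update from these covariances alone, and that update is then the Kalman update. Compared with the known argument:
\begin{itemize}
\item the proof in \cite{T} needs a stochastic state-space model and the optimality of the Kalman filter. We construct no state process, and the optimality of the filter is part of our conclusion;
\item the proof in \cite{T} needs a second stage for the unobserved locations. We treat all locations at once, with no Markov property and no decomposition of the variance.
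\end{itemize}

The devices we combine have a history. Deriving the Kalman filter by repeated Gaussian conditioning is classical \cite{HL}, and so is obtaining it from output covariances alone \cite[Chapter~9]{AM}. Csat\'o and Opper \cite{CO} propagate a GP posterior in the form ``prior minus a finite quadratic form'', whose size grows with the data unless it is truncated. A recursion of this kind with forgetting is identified in \cite{VV} with GP regression for an exponential time kernel. In \cite{vH} the posterior of an evolving GP is propagated by induction, and it reduces to a finite filter when the kernels have finite rank. What we add is that the cancellation above keeps the \emph{correction} of fixed rank, for any spatial kernel and any rational time spectrum, and that this fact alone proves the theorem.

Section~\ref{sec:prel} lists the tools and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} states the filter and the theorem, Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

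\section{Preliminaries}\label{sec:prel}

\subsection{GP regression}

Consider a jointly Gaussian family containing variables $\xi,\xi'$ and a vector $y$ with $\Var(y)>0$. Given $y$, the family is again jointly Gaussian, with \cite[Appendix~A.2]{RW}
\begin{equation}\label{eq:cond}
\begin{split}
\E[\xi\,|\,y]&=\E[\xi]+\Cov(\xi,y)\Var(y)^{-1}\big(y-\E[y]\big),\\
\Cov(\xi,\xi'\,|\,y)&=\Cov(\xi,\xi')-\Cov(\xi,y)\Var(y)^{-1}\Cov(y,\xi').
\end{split}
\end{equation}
Measurements can therefore be absorbed one block at a time, by applying \eqref{eq:cond} to the current conditional law.

\subsection{Kalman filtering}

We use the Kalman recursions \cite{Kalman} only as algebraic operations on a vector $\sh$ and a symmetric matrix $\Sigma$. The \emph{prediction} with matrices $(A,Q)$ and the \emph{correction} with data $(C,R,y)$ are, respectively,
\begin{align}
\sh&\leftarrow A\sh, & \Sigma&\leftarrow A\Sigma A^T+Q,\label{eq:pred}\\
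\sh&\leftarrow \sh+L(y-C\sh), & \Sigma&\leftarrow \Sigma-LC\Sigma,\label{eq:corr}
\end{align}
where $L:=\Sigma C^T(C\Sigma C^T+R)^{-1}$ and $Q,R$ are symmetric. Both operations keep $\Sigma$ symmetric.

\subsection{Rational time spectra}\label{sec:spec}

Let $h(\tau)$ be a stationary covariance with power spectral density $|W(\mathbf{i}\omega)|^2$, where $W(z)=H(zI-F)^{-1}G$ is a nonzero scalar transfer function and $F\in\R^{r\times r}$ is stable. Put
$$
\bar Q(\tau):=\int_0^\tau e^{F\theta}GG^Te^{F^T\theta}\,d\theta,\qquad \Sigma_0:=\bar Q(\infty).
$$
The matrix $\Sigma_0$ is the solution of $F\Sigma_0+\Sigma_0F^T+GG^T=0$. For $\tau\ge0$,
\begin{equation}\label{eq:h}
h(\tau)=He^{F\tau}\Sigma_0H^T,\qquad \bar Q(\tau)=\Sigma_0-e^{F\tau}\Sigma_0e^{F^T\tau}.
\end{equation}
Indeed, $W(\mathbf{i}\omega)$ is the Fourier transform of $w(\theta)=He^{F\theta}G$, $\theta\geq0$. Hence $h(\tau)=\int_0^\infty w(\theta+\tau)w(\theta)\,d\theta$, which is the first identity. The second follows by splitting the integral for $\Sigma_0$ at $\tau$.

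\section{Problem Formulation}\label{sec:problem}

Let $\X$ be any set and let $f$ be a zero-mean GP on $\X\times\R_+$ with kernel $K$.

\begin{assumption}[Kernel]\label{ass}
We have $K\big((x,t),(x',t')\big)=\Ks(x,x')\,h(t-t')$, where $\Ks$ is a positive semidefinite kernel on $\X$ and $h$ is as in Section~\ref{sec:spec}.
\end{assumption}

\noindent The sensors form a set $\I=\{x_1,\dots,x_M\}\subseteq\X$, and $\fv(t):=[f(x_1,t),\dots,f(x_M,t)]^T$. At arbitrary fixed instants $0\le t_0<t_1<\cdots$ we observe
$$
\yv(k)=I_k\fv(t_k)+\vv(k),\qquad \vv(k)\sim\mathcal N(0,\sigma^2I),\quad\sigma>0 .
$$
The matrix $I_k$ selects the sensors active at $t_k$. The noises are independent of one another and of $f$. We seek the law of $f$ at times $t\geq t_k$ given $\D_k:=(\yv(0),\dots,\yv(k))$. Its mean is the minimum variance estimate.

Let $\Kb:=[\Ks(x_i,x_j)]_{i,j=1}^M$. As in the statement of \cite{T}, we take $\Kb$ to be invertible; Remark~\ref{rem:ext} removes this condition. The spatial interpolation weights are
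$$
\alpha(x):=[\Ks(x,x_1),\dots,\Ks(x,x_M)]\,\Kb^{-1}\in\R^{1\times M}.
$$
In particular, $\alpha(x_i)$ is the $i$-th unit row.

\section{Kalman Regression on $\X$}\label{sec:main}

Choose any square matrix $B$ with $BB^T=\Kb$ and define
$$
C:=B\otimes H,\qquad A(\tau):=I_M\otimes e^{F\tau},\qquad Q(\tau):=I_M\otimes\bar Q(\tau),\qquad \Pi:=I_M\otimes\Sigma_0 ,
$$
where $I_M$ stands for the $M\times M$ identity. In these terms \eqref{eq:h} reads
\begin{equation}\label{eq:facts}
CA(\tau)\Pi C^T=h(\tau)\Kb,\qquad Q(\tau)=\Pi-A(\tau)\Pi A(\tau)^T,\qquad \tau\geq0 .
\end{equation}
We write $V_{\fv}:=\Var(\fv(t))=h(0)\Kb=C\Pi C^T$.

\begin{algo}[Kalman regression]\label{alg}\normalfont
Start from $(\sh,\Sigma)=(0,\Pi)$. For $k=0,1,\dots$:
\begin{enumerate}
\item if $k\ge1$, apply the prediction \eqref{eq:pred} with $A(t_k-t_{k-1})$ and $Q(t_k-t_{k-1})$;
\item apply the correction \eqref{eq:corr} with $(C_k,\sigma^2I,\yv(k))$, where $C_k:=I_kC$, and call the result $(\sh_k,\Sigma_k)$.
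\end{enumerate}
For a query at time $t\ge t_k$, apply \eqref{eq:pred} with $A(t-t_k)$ and $Q(t-t_k)$ to a copy of $(\sh_k,\Sigma_k)$. Call the result $(\sh(t),\Sigma^{\sv}(t))$ and return
$$
\widehat{\fv}(t):=C\,\sh(t),\qquad \Sigma^{\fv}(t):=C\,\Sigma^{\sv}(t)\,C^T .
$$
\end{algo}

\noindent This is Algorithm~1 of \cite{T}.\footnote{The listing in the arXiv version omits $Q(t-t_k)$ between sampling instants. The term is needed: without it $\Sigma^{\fv}(t)$ would tend to zero as $t\to\infty$, whereas the posterior covariance tends to $V_{\fv}$. We also take each prediction over the time elapsed between the two instants it connects.} So far its outputs have been given no probabilistic meaning.

\begin{proposition}[Kalman Representer Theorem on $\X$]\label{prop}
Let Assumption~\ref{ass} hold, and let $k\geq0$ and $t\ge t_k$. Then $\widehat{\fv}(t)$ and $\Sigma^{\fv}(t)$ are the mean and covariance of $\fv(t)$ given $\D_k$, and for all $x,x'\in\X$
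\begin{align}
\E[f(x,t)\,|\,\D_k]&=\alpha(x)\,\widehat{\fv}(t),\label{eq:mean}\\
\Cov\big(f(x,t),f(x',t)\,|\,\D_k\big)&=h(0)\Ks(x,x')-\alpha(x)\big(V_{\fv}-\Sigma^{\fv}(t)\big)\alpha(x')^T.\label{eq:cov}
\end{align}
Moreover, the conditional law of $f$ on $\X\times[t_k,\infty)$ depends on the measured values only through $\sh_k$.
\end{proposition}

\noindent In the notation of \cite{T} one has $\alpha(x)=\Gamma_xV_{\fv}^{-1}$ and $h(0)\Ks(x,x)=V_x$. Thus \eqref{eq:mean} and \eqref{eq:cov} with $x'=x$ are the two formulas of Proposition~8 there, and the first assertion is Proposition~5 there. Letting $x'$ run over $\I$ gives $\Cov(f(x,t),\fv(t)\,|\,\D_k)=\alpha(x)\Sigma^{\fv}(t)$, the off-diagonal block of the joint covariance stated after that theorem.

\begin{remark}[Non-stationary time kernels and singular $\Kb$]\label{rem:ext}
(i) As in \cite[Remark~9]{T}, the time kernel may be the output covariance $h(t,t')$ of a time-varying linear state-space model. Proposition~\ref{prop} then holds for the corresponding time-varying filter, with $h(t,t)$ in place of $h(0)$. (ii) If $\Kb$ is singular, Proposition~\ref{prop} holds with the pseudoinverse $\Kb^{+}$ in the definition of $\alpha$.
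\end{remark}

\section{Comparison with the Known Proof}\label{sec:comparison}

The proof in \cite{T} has four steps:
\begin{enumerate}
\item realize $\fv(t)$ as the output of a stochastic differential equation, and discretize it;
\item apply the optimality theorem for the Kalman filter;
\item prove that $f(x,t)$ is independent of the past of $\fv$ given $\fv(t)$;
\item apply the laws of total expectation and total variance.
\end{enumerate}
Step~3 is done there with block covariance matrices. The shortest version we know uses the standard kriging observation behind autokrigeability \cite{Wack}: the residual $f(x,t)-\alpha(x)\fv(t)$ is uncorrelated with every $\fv(t')$, so it is independent of $\fv$ and of the data. This shortens steps~3 and~4, but steps~1 and~2 are still needed to connect the result with the filter.

The proof in Appendix~\ref{app:main} uses none of the four steps. Its induction is the one ordinarily needed for step~2 alone, run on $f$ instead of on a state, with one extra line: the cancellation \eqref{eq:cancel}. It also yields the posterior covariance between different future times.

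\begin{remark}[If the Kalman theorem is taken for granted]\normalfont
The identity \eqref{eq:key} behind the cancellation makes steps~3 and~4 unnecessary in this case too. Let $\sv(t)$ be the state process of step~1, so that $\Cov(\sv(t),\sv(t'))=A(t-t')\Pi$ for $t\geq t'$. Let $g(x,t):=\alpha(x)C\sv(t)$, the low-rank model familiar from sparse regression \cite{QR,TST}. By \eqref{eq:key} at $t_0,\dots,t_k$, replacing $f$ by $g$ changes neither the covariance of $\D_k$ nor its covariance with the field at times $t\geq t_k$. By \eqref{eq:cond}, it then changes neither the estimator nor the amount subtracted from the prior covariance. For $g$, the Kalman theorem gives these as $\alpha(x)\widehat{\fv}(t)$ and $\alpha(x)(V_{\fv}-\Sigma^{\fv}(t))\alpha(x')^T$.
\end{remark}

\noindent The induction also applies to fields for which the conclusion of step~3 is false.

\begin{example}[Sums of separable kernels]\normalfont
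Let $K$ be a finite sum of kernels satisfying Assumption~\ref{ass}. Place the matrices $C$ of the summands side by side, do the same with the rows $u_k$ of Appendix~\ref{app:main}, and take $A,Q,\Pi$ block diagonal. The two ends of \eqref{eq:key} add over the summands, so the induction proves the posterior formulas \eqref{eq:inv} unchanged.

Now take $f(x,t)=z_1(t)+xz_2(t)$ and $\I=\{1\}$, where $z_1,z_2$ are independent with kernels $e^{-|\tau|}$ and $e^{-2|\tau|}$. By \eqref{eq:cond},
$$
\Cov\big(f(0,t),f(1,t-\tau)\,\big|\,f(1,t)\big)=\tfrac12\big(e^{-\tau}-e^{-2\tau}\big)\neq0,\qquad 0<\tau\leq t .
$$
So this field lacks the Markov property. Such kernels are handled in \cite{TST} by applying that property to each summand separately.
\end{example}

\section{Conclusions}\label{sec:concl}

The Kalman representer theorem follows from conditioning the field directly on one block of measurements at a time. The prior kernel may have infinite rank, but the updates involve it only through covariances with the current measurements, and these factor through a space of dimension $rM$. We have treated a fixed sensor set, which is the setting of the theorem. The suboptimal scheme of \cite{T} for changing sensor sets is a separate result and is not considered here.

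\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{app:main}

For $a=(x,t)$ with $t\ge t_k$, put $u_k(a):=\alpha(x)\,C\,A(t-t_k)$. Then $u_k(x_i,t_k)$ is the $i$-th row of $C$. Separability and \eqref{eq:facts} give the prior covariance
\begin{equation}\label{eq:key}
\Cov\big(f(a),\fv(t_k)\big)=h(t-t_k)\,\alpha(x)\Kb=u_k(a)\,\Pi\,C^T .
\end{equation}
Let $(\sh,\Sigma)$ be the pair currently held by Algorithm~\ref{alg}, and let a star denote conditioning on the measurements it has used so far. We claim that, before and after the correction at $t_k$, for all $a,a'\in\X\times[t_k,\infty)$,
\begin{equation}\label{eq:inv}
\E_*[f(a)]=u_k(a)\,\sh,\qquad
\Cov_*\big(f(a),f(a')\big)=K(a,a')-u_k(a)(\Pi-\Sigma)u_k(a')^T .
\end{equation}
This holds before the first correction, where $(\sh,\Sigma)=(0,\Pi)$.

\smallskip
\noindent\emph{Prediction.} Let $A=A(t_k-t_{k-1})$. By \eqref{eq:facts}, the prediction replaces $\sh$ by $A\sh$ and $\Pi-\Sigma$ by $A(\Pi-\Sigma)A^T$. Since $u_{k-1}(a)=u_k(a)A$, this carries \eqref{eq:inv} from $k-1$ to $k$.

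\smallskip
\noindent\emph{Correction.} Take $a'=(x_i,t_k)$, $i=1,\dots,M$, in \eqref{eq:inv}. By \eqref{eq:key} the prior cancels:
\begin{equation}\label{eq:cancel}
\Cov_*\big(f(a),\fv(t_k)\big)=u_k(a)\Pi C^T-u_k(a)(\Pi-\Sigma)C^T=u_k(a)\,\Sigma\,C^T .
\end{equation}
In particular $\fv(t_k)$ has conditional covariance $C\Sigma C^T$, and its conditional mean is $C\sh$. The noise $\vv(k)$ is independent of $f$ and the earlier noises, so
$$
\E_*[\yv(k)]=C_k\sh,\qquad \Var_*(\yv(k))=C_k\Sigma C_k^T+\sigma^2I>0,\qquad \Cov_*\big(f(a),\yv(k)\big)=u_k(a)\Sigma C_k^T .
$$
By \eqref{eq:cond}, conditioning on $\yv(k)$ adds $u_k(a)L\,(\yv(k)-C_k\sh)$ to the mean in \eqref{eq:inv} and subtracts $u_k(a)\,LC_k\Sigma\,u_k(a')^T$ from the covariance, where $L=\Sigma C_k^T(C_k\Sigma C_k^T+\sigma^2I)^{-1}$. The correction \eqref{eq:corr} changes the right-hand sides of \eqref{eq:inv} by the same amounts. The claim follows by induction.

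\smallskip
\noindent\emph{Output.} Use \eqref{eq:inv} after the correction at $t_k$, with $a=(x,t)$ and $a'=(x',t)$. For $A=A(t-t_k)$ we have, as in the prediction step,
$$
CA\,\sh_k=\widehat{\fv}(t),\qquad CA(\Pi-\Sigma_k)A^TC^T=C\big(\Pi-\Sigma^{\sv}(t)\big)C^T=V_{\fv}-\Sigma^{\fv}(t).
$$
This gives \eqref{eq:mean} and \eqref{eq:cov}, and the case $x,x'\in\I$ is the first assertion. Finally, the conditional law is Gaussian with moments \eqref{eq:inv}, and $\Sigma_k$ does not depend on the measured values. So they enter only through $\sh_k$.\hfill$\square$

\subsection{Proof of Remark~\ref{rem:ext}}

(i) Let the temporal model have transition matrix $\Phi(t,t')$, output matrix $H(t)$ and state covariance $P(t)$. For $t\geq t'$, its state at $t$ is $\Phi(t,t')$ times its state at $t'$ plus independent noise of covariance $\bar Q(t,t')$. Hence \eqref{eq:h} is replaced by
$$
h(t,t')=H(t)\Phi(t,t')P(t')H(t')^T,\qquad \bar Q(t,t')=P(t)-\Phi(t,t')P(t')\Phi(t,t')^T .
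$$
Put $C(t):=B\otimes H(t)$, and let $A(t,t')$, $Q(t,t')$, $\Pi(t)$ be the Kronecker products of the $M\times M$ identity with $\Phi(t,t')$, $\bar Q(t,t')$, $P(t)$. The filter uses these matrices and starts from $(0,\Pi(t_0))$. Put $u_k(a):=\alpha(x)C(t)A(t,t_k)$.

Then \eqref{eq:key} holds with $h(t,t_k)$, $\Pi(t_k)$ and $C(t_k)$, and $u_{k-1}(a)=u_k(a)A(t_k,t_{k-1})$. A prediction from $t'$ to $t$ that maps $\Sigma$ to $\Sigma'$ satisfies
$$
\Pi(t)-\Sigma'=A(t,t')\big(\Pi(t')-\Sigma\big)A(t,t')^T .
$$
The induction therefore applies as written, with $\Pi(t_k)$ and $C(t_k)$ at stage $k$. The output step uses $\Pi(t)$, $C(t)$ and $V_{\fv}=h(t,t)\Kb$.

\smallskip
\noindent(ii) The proof uses only two properties of $\alpha$. The first is $\alpha(x)\Kb=\kappa(x)$, where $\kappa(x):=[\Ks(x,x_1),\dots,\Ks(x,x_M)]$. The second is that $\alpha(x_i)C$ is the $i$-th row of $C$. Let $\alpha(x)=\kappa(x)\Kb^{+}$. The Cauchy--Schwarz inequality for $\Ks$ gives $(\kappa(x)z)^2\le\Ks(x,x)\,z^T\Kb z$ for all $z\in\R^M$. So $\kappa(x)$ vanishes on the null space of $\Kb$, which yields the first property. Since $B$ and $\Kb=BB^T$ have the same range, $\Kb\Kb^{+}B=B$, which yields the second.\hfill$\square$

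\end{document}
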